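\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,float,algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\Pois}{\mathsf{Pois}}
\newcommand{\md}{\mathsf{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\gbar}{\overline{g}}
\newcommand{\ghat}{\widehat{g}}

\title{\bf Exact Metropolis--Hastings at the Cost of a\\ Stochastic Gradient Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
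Exact subsampling Metropolis--Hastings (MH) algorithms have a per-iteration cost that does not grow with the number of observations, $n$, but their subsamples grow polynomially with the number of parameters, $d$. We show that this growth can be removed for all regression models whose log-likelihood terms have bounded curvature. Our algorithm leaves the true posterior invariant, and its autocorrelation times are within an absolute constant of those of the full-data chain. When the posterior spread is commensurate with the curvature bounds, an average iteration consults $\cO(1)$ observations and uses $\cO(d\log^2 n)$ arithmetic operations. More generally, an effective sample requires $\cO(\kappa^2d)$ observations, where $\kappa$ measures the spread, and we prove that this rate is minimax optimal among all algorithms, exact or not, that are given the same control variates. Neither log-concavity nor an accurate Gaussian approximation is needed. For logistic regression with Gaussian covariates and any $n\ge Cd$, an effective sample costs $\cO(d^2\log^2n)$ operations after set-up. Up to the logarithms, this is the cost of drawing from the Laplace approximation.
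\end{abstract}

\section{Introduction}

An iteration of stochastic gradient descent for a regression model reads one observation and performs $\cO(d)$ operations. An iteration of the Metropolis--Hastings (MH) algorithm for the same model reads all $n$ observations. Subsampling Markov chain Monte Carlo (MCMC) aims to close this gap. Many methods do so by tolerating an error in the invariant distribution \citep[e.g.,][]{seita,zhao}. Others keep the true posterior invariant \citep{firefly,cornish,tuna}, and these \emph{exact} methods are our subject.

Our starting point is the MH-SS algorithm of \citet{prado}, which combines Poisson subsampling with control variates. Its subsamples do not grow with $n$. With first-order control variates, however, they contain of the order of $d^{3/2}$ observations, and about $d$ of them are needed for one effective sample (Section \ref{sec.mhss}). \citet{prado} identify one source of waste: most covariate vectors are nearly orthogonal to the relevant directions in parameter space, yet exploiting this appears to need a pass through the data at every iteration. A second obstacle is the lower bound of \citet{tuna} for algorithms that retain nothing between iterations. Second-order control variates help when $n$ is very large, but then the posterior is nearly Gaussian, and \citet{bardenet} asked for methods that remain useful when it is not.

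How little data, and how little arithmetic, does an exact MH iteration really need? We answer this for the regression models to which first-order MH-SS applies. These include logistic, probit, Student-$t$ and softplus Poisson regression. We write the likelihood as an exact mixture over Poisson sets of \emph{marks}, each of which records the curvature of one log-likelihood term at one point. The marks carry a bounded amount of Fisher information in every direction. We prove that, as a consequence, a set of $\cO(d)$ marks can be kept for $d$ iterations while losing only a constant factor in efficiency. A search tree, built once, renews the marks without a pass through the data. We also prove a lower bound which matches the resulting number of observations per effective sample up to an absolute constant.

Section \ref{sec.method} constructs the algorithm and establishes its exactness, and Section \ref{sec.related} relates it to earlier work. Section \ref{sec.theory} states the results on efficiency, cost and optimality, whose proofs are in Appendix \ref{app.proofs}. Section \ref{sec.discussion} discusses limitations. Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $\widetilde{\cO}$ hides powers of logarithms.

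\section{Metropolis--Hastings with Persistent Subsampling}
\label{sec.method}

Consider a posterior density proportional to $p(\vartheta)\exp\{\sum_{i=1}^n h_i(z_i^\top\vartheta)\}$ on $\R^d$. Here $p$ is the prior, $z_i\neq0$ is a covariate vector, and $h_i$, which depends on the $i$th response, is twice continuously differentiable with $|h_i''|\le K_i$ for a known $K_i>0$. We assume that $n\ge2$ and that $A=\sum_iK_iz_iz_i^\top$ is invertible. Fix any point $\widehat{\vartheta}$, ideally near the mode, and set
\begin{gather*}
\theta=A^{1/2}(\vartheta-\widehat{\vartheta}),\qquad x_i=K_i^{1/2}A^{-1/2}z_i,\qquad \eta_i=z_i^\top\widehat{\vartheta},\\
r_i(t)=h_i(\eta_i+K_i^{-1/2}t)-h_i(\eta_i)-K_i^{-1/2}t\,h_i'(\eta_i).
\end{gather*}
The posterior then has the \emph{standard form}
\begin{equation}
\label{eq.standard}
\pi(\theta)\propto\pi_0(\theta)\exp\Big\{\sum_{i=1}^n r_i(x_i^\top\theta)\Big\},\quad
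\sum_{i=1}^nx_ix_i^\top=I,\quad r_i(0)=r_i'(0)=0,\quad |r_i''|\le1 .
\end{equation}
The factor $\pi_0$ contains the prior and the summed first-order control variates, so it is available without further reference to the data. Only \eqref{eq.standard} is used below. We write $t_i=x_i^\top\theta$, so that $\sum_it_i^2=\|\theta\|^2$. An \emph{evaluation} is the calculation of $r_i''(s)$ for one index $i$ and one real number $s$.

For $a\in[-1,1]$, define
\[
k_a(y)=
\begin{cases}
0,& y\le 1/2,\\
2(y-1/2)^2,& 1/2\le y\le 1,\\
1/2+(1+a)(y-1),& y\ge 1 .
\end{cases}
\]
For $s\neq0$, we use the following \emph{plain} and \emph{padded} intensities:
\begin{equation}
\label{eq.intensity}
m_i(t,s)=|s|\,k_{r_i''(s)}(t/s),\qquad
m_i^+(t,s)=m_i(t,s)+\|x_i\|\exp\Big(-\frac{|t-s/2|}{\|x_i\|}\Big).
\end{equation}
One evaluation, $r_i''(s)$, determines both of these as functions of $t$. The next lemma is proved in Appendix \ref{app.marks}.

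\begin{lemma}
\label{lem.marks}
Let $c_0=2\log2-1/2$. For every $i$ and $t$:
\begin{enumerate}
\item[(a)] $0\le m_i(t,s)\le2|t|$, with $m_i(t,s)=0$ unless $s$ lies between $0$ and $2t$, and
\[
\int m_i(t,s)\,\md s=c_0t^2+r_i(t),\qquad \int (m_i^+-m_i)(t,s)\,\md s=4\|x_i\|^2;
\]
\item[(b)] $\sqrt{m_i}$ is Lipschitz in $t$ for each $s$, and $\int(\partial_t\sqrt{m_i})^2\,\md s\le5/2$;
\item[(c)] $\int(\partial_tm_i^+)^2/m_i^+\,\md s\le14$ and $|\partial_t\log m_i^+|\le7/\|x_i\|$.
\end{enumerate}
\end{lemma}

A \emph{mark} is a pair $\omega=(i,s)$, stored together with $r_i''(s)$. Write $\md\omega$ for counting measure times Lebesgue measure. Let $m_\theta(i,s)$ denote $m_i(t_i,s)$ or $m_i^+(t_i,s)$, according to the version in use. Given $\theta$, let $S$ be a Poisson process of marks with intensity $m_\theta$. With respect to the measure $\md S=\sum_{k\ge0}(\md\omega)^{\otimes k}/k!$, it has density
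\[
p(S|\theta)=\exp\Big(-\int m_\theta\,\md\omega\Big)\prod_{\omega\in S}m_\theta(\omega).
\]
Let $\Pi(\theta,S)=\pi(\theta)p(S|\theta)$. We use two kinds of update. A \emph{move} keeps $S$, draws $\theta'$ from a symmetric proposal, and accepts it with probability
\begin{equation}
\label{eq.accept}
1\wedge\left\{\frac{\pi_0(\theta')\exp(-c_0\|\theta'\|^2)}{\pi_0(\theta)\exp(-c_0\|\theta\|^2)}\prod_{\omega\in S}\frac{m_{\theta'}(\omega)}{m_\theta(\omega)}\right\}.
\end{equation}
A move needs no evaluations. A \emph{refresh} keeps $\theta$, draws a set $J$ of indices independently of $S$ given $\theta$, and replaces the marks with indices in $J$ by a new Poisson sample.

\begin{prop}
\label{prop.exact}
Any fixed mixture of moves and refreshes is reversible with respect to $\Pi$, whose $\theta$-marginal is $\pi$.
\end{prop}
\begin{proof}
By Lemma \ref{lem.marks}(a), $\int m_\theta\,\md\omega=c_0\|\theta\|^2+\sum_ir_i(t_i)$, with an additional $4d$ in the padded version. The sum over the data therefore cancels, leaving
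\[
\Pi(\theta,S)\propto\pi_0(\theta)\exp(-c_0\|\theta\|^2)\prod_{\omega\in S}m_\theta(\omega).
\]
So \eqref{eq.accept} is the Metropolis probability for $\Pi$. Given $\theta$, marks with different indices are independent, so a refresh is a mixture of Gibbs updates.
\end{proof}

\subsection{The MH-PS algorithm}

To create plain marks, we list each index $i\in J$ a $\Pois(4t_i^2)$ number of times. For each entry we draw $s$ uniformly between $0$ and $2t_i$, evaluate $r_i''(s)$, and keep $(i,s)$ with probability $m_i(t_i,s)/(2|t_i|)$. This is correct by Lemma \ref{lem.marks}(a), and uses at most $4\|\theta\|^2$ evaluations on average. The padding adds $\Pois(4\|x_i\|^2)$ marks with $s=2t_i+2\|x_i\|E$, where $E$ is standard Laplace. It uses at most $4d$ further evaluations on average.

It remains to list the indices without calculating every $t_i$. Thinning from the bound $t_i^2\le\|x_i\|^2\|\theta\|^2$ inspects about $d$ covariate vectors for each index retained. The following lemma, proved in Appendix \ref{app.tree}, removes this factor.

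\begin{lemma}
\label{lem.tree}
There is a randomised set-up, using $\widetilde{\cO}(nd^2)$ operations and $\widetilde{\cO}(nd)$ memory, after which the following is possible. Given $\theta$, one can implicitly generate a new random vector of probabilities $w=(w_i)$, such that drawing an index from $w$, or calculating one $w_i$, costs $\cO(d\log^2n)$ operations. With probability at least $1-1/n$ the set-up \emph{succeeds}, meaning that
\[
\Prob\big(t_i^2\le8\|\theta\|^2w_i\big)\ge1/2\qquad\text{for every $\theta\in\R^d$ and every $i$.}
\]
\end{lemma}

The indices for which the inequality fails simply keep their old marks. Exactness therefore holds whether or not the set-up succeeds. Algorithm \ref{alg.main} gives the resulting \emph{component-wise} version of Metropolis--Hastings with Persistent Subsampling (MH-PS).

\begin{algorithm}[H]
\caption{Component-wise MH-PS (padded intensity)}
\label{alg.main}
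\begin{algorithmic}[1]
\State Form \eqref{eq.standard}, the structure of Lemma \ref{lem.tree}, and an alias table for the probabilities $\|x_i\|^2/d$.
\State Choose $\theta$ and draw $S\sim p(\cdot|\theta)$. Store the current $t_i$ with each mark.
\For{each iteration}
\If{a uniform variable on $(0,1)$ exceeds $1/(2d)$} \Comment{Move}
\State Draw $j$ uniformly from $\{1,\dots,d\}$ and $\zeta$ uniformly from $[-1/7,1/7]$.
\State Accept $\theta'=\theta+\zeta e_j$ with probability \eqref{eq.accept}, using $t_i'=t_i+\zeta x_{ij}$.
\Else \Comment{Refresh}
\State Generate $w$. This defines $J=\{i:t_i^2\le8\|\theta\|^2w_i\}$ implicitly.
\State Delete the marks whose indices are in $J$.
\State Draw $\Pois(32\|\theta\|^2)$ indices from $w$ and discard those outside $J$.
\State Keep each with probability $t_i^2/(8\|\theta\|^2w_i)$; create plain marks from this list.
\State Draw $\Pois(4d)$ indices from the alias table; create a padding mark for each in $J$.
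\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We also study a \emph{random-walk} version, which uses Gaussian proposals as MH-SS does and has no need of Lemma \ref{lem.tree}. Choose $\lambda>0$ with $\sigma^2:=\lambda^2/d\le1/10$, and use the plain intensity. With probability $\sigma^2$, refresh all the marks, listing the indices by thinning. Otherwise, make a move with proposal $\Normal(\theta,\sigma_*^2I)$, where $\sigma_*^2=\sigma^2/(1-5\sigma^2)$.

\section{Related subsampling algorithms}
\label{sec.related}

Firefly Monte Carlo \citep{firefly} is the closest ancestor of MH-PS. It uses lower bounds on the likelihood terms whose product is tractable, and it keeps auxiliary variables that are only partly updated at each iteration. The Poisson cancellation in Proposition \ref{prop.exact} is the one used by \citet{poissongibbs}; see also \citet{yuan}. Their spectral-gap guarantees need a new subsample at each iteration, of size quadratic in the summed ranges of the log-likelihood terms.

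Changing auxiliary variables slowly is also the principle behind correlated, block and clamped pseudo-marginal methods \citep{cpm,blockpoisson,murray}. What is new here is the representation \eqref{eq.intensity}, the partial refresh, and the proof that renewing the subsample once every $d$ iterations costs only a constant factor. General bounds for Metropolis-within-Gibbs schemes \citep{qin,arz} compare with an exact Gibbs sampler through the mixing of the conditional updates. We compare directly with the full-data MH chain.

\subsection{MH-SS and its predecessors}
\label{sec.mhss}

The algorithms of \citet{cornish}, \citet{tuna} and \citet{prado} draw a new subsample for each decision. In the coordinates \eqref{eq.standard}, the first-order regression bound of \citet{prado} gives an expected subsample size of at least $\frac d2\|\theta'-\theta\|\,\|\theta\|$. If the posterior has spread of order one in each direction, then $\|\theta\|$ is of order $d^{1/2}$, a well-scaled step has length of order one, and the subsample size is of order $d^{3/2}$. With comparable leverages and $K_i$ of order one, the second-order bound similarly gives $d^{5/2}n^{-1/2}$.

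The asymptotic analysis in \citet{prado} reports smaller powers of $d$. It assumes both that the covariate vectors have bounded length and that the inverse information for one observation has trace $\cO(d)$. The first assumption forces that trace to be at least of order $d^2$, so we use the orders just derived. MH-PS improves on the reported first-order rate as well.

\subsection{Cost comparison}

Table \ref{tab.costs} collects these orders. Its first row uses cached linear predictors \citep{luu}, a device which Algorithm \ref{alg.main} borrows. \citet{chak} prove a corresponding $\widetilde{\cO}(nd)$ cost for the full-data Gibbs sampler in logistic regression with Gaussian covariates. Among inexact methods, \citet{ccdr} obtain high-accuracy samples from stochastic gradients, also by applying a Poisson device to a derivative at a random point. Their query bound is proportional to the squared norm of the gradient noise, which is of order $d^2$ here when first-order control variates are used.

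\begin{table}[H]
\centering
\caption{Orders of cost after set-up, for a posterior with spread of order one. Data use counts the likelihood terms consulted. ES stands for effective sample.}
\label{tab.costs}
\begin{tabular}{lccc}
\toprule
Algorithm & Data per iteration & Data per ES & Operations per ES\\
\midrule
Full-data, component-wise & $n$ & $nd$ & $nd$\\
MH-SS, first order & $d^{3/2}$ & $d^{5/2}$ & $d^{7/2}$\\
MH-SS, second order & $d^{5/2}n^{-1/2}$ & $d^{7/2}n^{-1/2}$ & $d^3+d^{9/2}n^{-1/2}$\\
MH-PS, random-walk & $1$ & $d$ & $d^3$\\
MH-PS, component-wise & $1$ & $d$ & $d^2\log^2n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical results}
\label{sec.theory}

For a reversible kernel $P$, let $\cE_P(g)=\frac12\E\{g(X_1)-g(X_0)\}^2$, where the chain is stationary, and define
\[
\Gap(P)=\inf_g\frac{\cE_P(g)}{\Var(g)},\qquad
T_P(f)=\sup_g\frac{\Cov(f,g)^2}{\Var(f)\,\cE_P(g)}\le\frac1{\Gap(P)} .
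\]
The integrated autocorrelation time of $f$ is $2T_P(f)-1$ \citep{kv}, so $2T_P(f)$ iterations provide at least one effective sample. Let
\[
\mu=\E_\pi\|\theta\|^2/d .
\]
Except in Theorem \ref{thm.minimax}, costs are expectations at stationarity. Evaluations, elementary functions and uniform random numbers count as single operations. Operation counts include all work on stored marks. They assume that the ratio of $\pi_0$ values costs $\cO(d)$ for a component-wise move and $\cO(d^2)$ for a general move, as it does for flat, Gaussian and product priors.

\subsection{Efficiency relative to the full-data chain}

Our main result makes no assumption on the data beyond \eqref{eq.standard}. In particular, the posterior may be multimodal. It is proved in Appendix \ref{app.cw}.

\begin{theorem}
\label{thm.cw}
Suppose that $\log\pi_0(\theta)-\|\theta\|^2/2$ is concave, as it is for every log-concave prior. Let $Q$ be the kernel of Algorithm \ref{alg.main} after a successful set-up, and let $P$ be the full-data Metropolis kernel with the same proposal. Then, for every non-constant $f\in L^2(\pi)$,
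\[
T_Q(f)\le140\,T_P(f),\qquad\text{and}\qquad \frac1{\Gap(Q)}\le\frac{140}{\Gap(P)}+4d .
\]
An iteration uses at most $2(1+\mu)$ evaluations and $\cO\{(1+\mu)d\log^2n\}$ operations on average.
\end{theorem}

For Gaussian proposals, the condition on the prior can be dropped entirely. Theorem \ref{thm.rw} is proved in Appendix \ref{app.rw}.

\begin{theorem}
\label{thm.rw}
Let $\pi_0\ge0$ be any function for which $\pi$ is a probability density. Let $Q$ be the random-walk MH-PS kernel, let $P$ be the full-data Metropolis kernel with proposal $\Normal(\theta,\lambda^2I/d)$, and put $C_\lambda=15(1+5\lambda^2)e^{5\lambda^2}$. Then, for every non-constant $f\in L^2(\pi)$,
\[
T_Q(f)\le C_\lambda\{T_P(f)+d\},\qquad\text{and}\qquad
\frac1{\Gap(Q)}\le C_\lambda\Big\{\frac1{\Gap(P)}+d\Big\}+\frac d{\lambda^2}.
\]
An iteration uses at most $4\lambda^2\mu$ evaluations and $\cO\{(1+\mu+\lambda^2\mu)d^2\}$ operations on average.
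\end{theorem}

\begin{remark}
Holding the marks fixed slows the movement of $\theta$ only to the extent that they are informative about $\theta$. Their Fisher information matrix is bounded by a constant multiple of $\sum_ix_ix_i^\top=I$, however many marks there are. So they constrain each direction only on a scale of order one, and a random walk takes about $d$ iterations to travel that far.
\end{remark}

\subsection{Computational cost per effective sample}

Let $\kappa(\pi)$ be the smallest $\kappa$ such that
\[
\mu\le\kappa\qquad\text{and}\qquad \Var_\pi(f)\le\kappa\,\E_\pi\|\nabla f\|^2\quad\text{for all locally Lipschitz }f .
\]
For a Gaussian posterior centred at $\widehat{\vartheta}$ with precision $H$, this is the largest eigenvalue of $H^{-1}A$. Lemma \ref{lem.gap} follows from known results, as shown in Appendix \ref{app.gap}.

\begin{lemma}
\label{lem.gap}
Let $\beta\ge1$ and $\kappa\ge1/\beta$. Suppose that $\log\pi_0$ is twice continuously differentiable, $\|\nabla^2\log\pi_0\|\le\beta$ and $\kappa(\pi)\le\kappa$. Then the full-data kernel of Theorem \ref{thm.rw} with $\lambda^2=1/(10\beta)$ has a gap of at least $c/(\beta\kappa d)$. If $\beta=1$, so does the full-data kernel of Theorem \ref{thm.cw}.
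\end{lemma}

Combining this with Theorem \ref{thm.cw} gives the following.

\begin{corollary}
\label{cor.cost}
Under the conditions of Lemma \ref{lem.gap} with $\beta=1$, and after a successful set-up, Algorithm \ref{alg.main} has a gap of at least $c/(\kappa d)$. An effective sample of any $f\in L^2(\pi)$ costs $\cO(\kappa^2d)$ evaluations and $\cO(\kappa^2d^2\log^2n)$ operations.
\end{corollary}

The next result, proved in Appendix \ref{app.logistic}, shows that $\kappa$ is bounded in a standard example as soon as $n$ exceeds a multiple of $d$.

\begin{prop}
\label{prop.logistic}
Consider logistic regression with a flat prior, independent covariates $z_i\sim\Normal(0,\Sigma)$ with $\Sigma$ invertible, and a true parameter satisfying $\vartheta_*^\top\Sigma\vartheta_*\le R^2$. There is a constant $C_R$, depending only on $R$, with the following property. If $n\ge C_Rd$ then, with probability at least $1-e^{-n/C_R}$, the posterior is proper, and taking $\widehat{\vartheta}$ to be its mode gives $\kappa(\pi)\le C_R$.
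\end{prop}

\begin{remark}
Total-variation accuracy of the Laplace approximation generally needs $n\gg d^2$; see \citet{chak} and the references there. Corollary \ref{cor.cost} gives effective samples from the true posterior in $\widetilde{\cO}(d^2)$ operations throughout the range $n\ge C_Rd$.
\end{remark}

\subsection{Optimality among all algorithms}

Let $\mathcal{C}(n,d,\kappa,\beta)$ be the class of problems \eqref{eq.standard} that satisfy the conditions of Lemma \ref{lem.gap} and for which $\pi$ is maximised at $0$. Consider any randomised procedure that is given $\pi_0$ and all the $x_i$, consults the functions $r_i$ adaptively, and returns a probability measure $\widehat{\pi}$. Call it \emph{$N$-accurate} if
\[
\E\{\widehat{\pi}(f)-\pi(f)\}^2\le1/N
\]
for every problem in the class and every measurable $f$ with $|f|\le1$. This is the accuracy of $N$ independent posterior draws. Theorem \ref{thm.minimax} is proved in Appendix \ref{app.minimax}.

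\begin{theorem}
\label{thm.minimax}
There is an absolute constant $C_0$ such that the following hold whenever $\beta\ge1$, $\kappa\ge1/\beta$ and $N\ge C_0(1+\kappa^{-2})d^2\log^3(6\beta\kappa)$.
\begin{enumerate}
\item[(a)] For every $n$, an empirical measure from the lazy random-walk MH-PS chain is $N$-accurate and uses at most $C\kappa^2dN$ evaluations in expectation, including burn-in.
\item[(b)] If $n\ge\kappa^2dN$, every $N$-accurate procedure consults at least $c\kappa^2dN$ observations in expectation on some problem in the class. This holds even if one consultation reveals the whole function $r_i$.
\end{enumerate}
\end{theorem}

Thus the minimax cost of an effective sample is $\Theta(\kappa^2d)$ observations, and it is attained by an exact, reversible MH chain. Allowing bias, non-reversibility, or unlimited memory and arithmetic changes only the constant.

\begin{remark}
Part (b) takes the control variates as given: everything learned about the likelihood during set-up is represented by $\pi_0$ and the bounds in \eqref{eq.standard}. A control variate that leaves less residual curvature appears in the theorem as a smaller $\kappa$, which may be less than one. Some condition on $n$ is necessary, because $n$ consultations reveal everything.
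\end{remark}

\section{Discussion}
\label{sec.discussion}

For regression models with bounded curvature, the amount of new data that an exact MH iteration requires need not depend on either $n$ or $d$. The near-orthogonality of the covariates is exploited twice: through the Fisher information of the marks, which lets them persist, and through the search tree, which makes them cheap to renew.

The results are theoretical. We have not optimised the constants or run experiments, and MH-SS may well be faster when $d$ is small. Its second-order version also consults fewer observations than Algorithm \ref{alg.main} once $n\gg d^5$, although it does more arithmetic. Strongly imbalanced data can make $\kappa$ large. The lower bound uses log-likelihood terms with curvature of both signs, so it leaves open whether concave terms permit a better dependence on $\kappa$. Finally, like MH-SS, the construction needs a global curvature bound, which excludes Poisson regression with the logarithmic link.

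\appendix

\section{Proofs of the theoretical results for MH-PS}
\label{app.proofs}

\subsection{Proof of Lemma \ref{lem.marks}}
\label{app.marks}

We drop the index $i$. By symmetry we may take $t>0$; at $t=0$, both $m$ and $\partial_t\sqrt m$ vanish. With $v(s)=1+r''(s)\in[0,2]$,
\[
m(t,s)=
\begin{cases}
s/2+v(s)(t-s),&0<s\le t,\\
2(t-s/2)^2/s,&t\le s\le2t,
\end{cases}
\]
and $m=0$ otherwise.

(a) The bound $m\le2t$ is immediate. Taylor's formula gives $r(t)=\int_0^t(t-s)r''(s)\,\md s$, so the first range contributes $3t^2/4+r(t)$ to the integral. The second contributes $(2\log2-5/4)t^2$. The padding integrates directly to $4\|x\|^2$.

(b) On the first range, $(\partial_t\sqrt m)^2=v^2/[4\{s/2+v(t-s)\}]$. This increases with $v$, so it is at most $1/(2t-3s/2)$. On the second range, $(\partial_t\sqrt m)^2=2/s$. Both are at most $2/s$, which gives the Lipschitz property. Their integrals sum to at most $\frac43\log2+2\log2<5/2$.

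(c) Let $b=m^+-m$. Then $|\partial_tb|=b/\|x\|$, so $\int(\partial_tb)^2/b\,\md s=4$. By the Cauchy--Schwarz inequality,
\[
\frac{(\partial_tm^+)^2}{m^+}\le4(\partial_t\sqrt m)^2+\frac{(\partial_tb)^2}{b},
\]
which proves the first bound. For the second, put $y=t-s/2$. On both ranges, $|\partial_tm|\le2$ and $|\partial_tm|\le2m/y$. If $y\ge\|x\|$ then $|\partial_tm|\le2m/\|x\|$. If $0\le y<\|x\|$ then $b\ge\|x\|/e$, so $|\partial_tm|\le2eb/\|x\|$. Outside the two ranges $\partial_tm=0$. In all cases, $|\partial_tm^+|\le(2e+1)m^+/\|x\|$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem.tree}}
\label{app.tree}

We use a binary tree of Gram matrices, as in \citet{bharadwaj}, but replace each quadratic form by a random estimate in the manner of \citet{ams}.

\underline{Set-up}. Let $D=\lceil\log_2n\rceil$ and $L=100D$. Add zero vectors so that there are $2^D$ indices, and place the indices at the leaves of a complete binary tree. An added index is discarded if it is ever drawn. Identify each node $\nu$ with the set of leaves below it. Let $B_\nu$ be a matrix with $k=\min(|\nu|,d)$ rows such that $B_\nu^\top B_\nu=\sum_{i\in\nu}x_ix_i^\top$. For $|\nu|\le d$, use the rows $x_i^\top$ themselves. For each of the $\cO(n/d)$ larger nodes, use a QR decomposition of the children's stacked matrices.

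For each value of $k$ that occurs below the root, draw a pool of $\lceil C(k+D)L^4\rceil$ independent $\Normal(0,I_k)$ vectors $\xi$. At each non-root node with this value of $k$, store all the vectors $B_\nu^\top\xi$. Each level takes $\widetilde{\cO}(nd)$ memory and $\widetilde{\cO}(nd^2)$ operations.

Slabs in $\R^k$ have VC dimension $\cO(k)$. We apply the VC inequality and the concentration of Gaussian sample covariance matrices \citep[Chapters 4 and 8]{vershynin}, with a union bound over the at most $D$ pools. For large enough $C$, the following then holds with probability at least $1-2^{-D}$. For every pool and every unit vector $y$, if $\xi$ is uniform on the pool, then $X=(\xi^\top y)^2$ has mean at most $1+L^{-2}$, and its distribution function is uniformly within $L^{-2}$ of the $\chi^2_1$ distribution function. Integrating the tails, and using $(x-L)_+\le x^2/(4L)$, we obtain
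\begin{equation}
\label{eq.trunc}
\E(X\wedge L)\ge1-2/L,\qquad \E(X\wedge L)^2\le4 .
\end{equation}

\underline{Definition of $w$}. Let $F_\nu=\sum_{i\in\nu}t_i^2=\|B_\nu\theta\|^2$. Independently at each non-root node, let $\widehat F_\nu$ be the average of $(\xi^\top B_\nu\theta)^2$ over $L$ independent uniform draws from the pool. Descend from the root, choosing each child with probability proportional to $\widehat F$, or uniformly if both estimates vanish. Let $w_i$ be the probability of reaching leaf $i$. Each $\widehat F_\nu$ is generated when first needed and kept until the refresh ends. A descent, or the calculation of one $w_i$, takes $\cO(DLd)=\cO(d\log^2n)$ operations.

\underline{Success}. The claim is trivial if $t_i=0$. Otherwise, let $\nu_0,\dots,\nu_D$ be the path from the root to $i$, and let $\nu_l'$ be the sibling of $\nu_l$. Define
\[
Y_1=\prod_{l=1}^D\frac{\widehat F_{\nu_l}}{F_{\nu_l}},\qquad
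Y_2=\prod_{l=1}^D\frac{\widehat F_{\nu_l}+\widehat F_{\nu_l'}}{F_{\nu_{l-1}}} .
\]
When $Y_1>0$, the products telescope to give $w_i=(t_i^2/\|\theta\|^2)\,Y_1/Y_2$. The factors of $Y_2$ are independent, so $\E Y_2\le(1+L^{-2})^D\le1.01$ and $\Prob(Y_2>4)\le0.3$.

Truncating each normalised square at $L$ gives a variable $Y_1'\le Y_1$. By \eqref{eq.trunc} and independence, $\E Y_1'\ge0.98$ and
\[
\frac{\Var(Y_1')}{(\E Y_1')^2}\le\Big(1+\frac{4.2}{L}\Big)^D-1\le0.043 .
\]
Chebyshev's inequality gives $\Prob(Y_1<1/2)\le0.2$. Hence $Y_1/Y_2\ge1/8$ with probability at least $1/2$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm.cw}}
\label{app.cw}

\subsubsection{Preliminaries}

The following notation is also used in Appendix \ref{app.rw}. For $g\in L^2(\Pi)$, let
\[
\gbar(\theta)=\E(g|\theta),\qquad V=\E\,\Var(g|\theta),\qquad\text{so that}\qquad \Var(g)=\Var(\gbar)+V .
\]
Dirichlet forms are continuous on $L^2(\Pi)$, so we may take $g$ to be bounded. Define
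\[
G(\theta,\theta')=\int\{g(\theta,S)-g(\theta',S)\}^2\,\{p(S|\theta)\wedge p(S|\theta')\}\,\md S .
\]
Let $Q_0$ be the move kernel, and let $q$ be the law of its increments. Since $(ab)\wedge(a'b')\ge(a\wedge a')(b\wedge b')$ for non-negative numbers,
\begin{equation}
\label{eq.move}
\cE_{Q_0}(g)\ge\frac12\iint G(\theta,\theta+v)\,\{\pi(\theta)\wedge\pi(\theta+v)\}\,\md\theta\,q(\md v).
\end{equation}

Now consider the refresh in Algorithm \ref{alg.main}. Given $\theta$, the sets of marks $S_1,\dots,S_n$ belonging to the different indices are independent. Let $g=\sum_{I\subseteq\{1,\dots,n\}}g_I$ be the corresponding orthogonal (Hoeffding) decomposition. Redrawing the marks in $J$ has conditional Dirichlet form $\sum_{I:I\cap J\neq\emptyset}\E(g_I^2|\theta)$. By Lemma \ref{lem.tree}, each non-empty $I$ meets $J$ with probability at least $1/2$. So the refresh has Dirichlet form at least $V/2$, and
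\begin{equation}
\label{eq.Qlower}
\cE_Q(g)\ge\frac12\cE_{Q_0}(g)+\frac V{4d}.
\end{equation}

\subsubsection{Proof of the theorem}

\underline{The score}. Let
\[
u(\theta,S)=\nabla_\theta\log p(S|\theta)=\sum_{\omega\in S}\nabla_\theta\log m_\theta(\omega)-\int\nabla_\theta m_\theta\,\md\omega .
\]
Given $\theta$, it has mean zero and covariance $\sum_ix_ix_i^\top\int(\partial_tm_i^+)^2/m_i^+\,\md s\preceq14I$, by Lemma \ref{lem.marks}(c). Therefore the vector $H(\theta)=\E(g\,u|\theta)$ satisfies
\begin{equation}
\label{eq.bessel}
\sum_{j=1}^dH_j(\theta)^2\le14\,\Var(g|\theta).
\end{equation}
There is no factor of $d$ on the right. This is what allows refreshes to be rare.

\underline{Likelihood ratios along a coordinate}. Fix $\theta$ and $j$, and put $\delta=1/7$. For $|z|\le\delta$, let $\theta_z=\theta+ze_j$. Write $m_z$, $p_z$, $g_z$ and $u_z$ for $m_{\theta_z}$, $p(\cdot|\theta_z)$, $g(\theta_z,\cdot)$ and the $j$th component of $u(\theta_z,\cdot)$. A dot denotes differentiation in $z$.

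Since $|x_{ij}|\le\|x_i\|$, Lemma \ref{lem.marks}(c) gives $m_z/m_0\le e$. Since $\sum_ix_{ij}^2=1$, it also gives $\int\dot m_z^2/m_z\le14$. Consequently,
\[
\int\frac{\dot m_z^2}{m_0}\,\md\omega\le39,\qquad
\chi:=\int\frac{(m_z-m_0)^2}{m_0}\,\md\omega\le39z^2\le1 .
\]
The function $p_z^2/p_0$ is $e^\chi$ times the density of a Poisson process with intensity $m_z^2/m_0$. Under that process, $u_z$ has variance $\int\dot m_z^2/m_0\le39$. Its mean is $\int\dot m_z(m_z-m_0)/m_0$, whose square is at most $39\chi$. Using $p_z^2/(p_0\wedge p_z)\le p_z+p_z^2/p_0$, we obtain
\begin{equation}
\label{eq.moments}
\int\frac{p_z^2}{p_0\wedge p_z}\,\md S\le1+e\le4,\qquad
\int\frac{u_z^2\,p_z^2}{p_0\wedge p_z}\,\md S\le14+78e\le230 .
\end{equation}

\underline{Comparison}. For each $S$, $p_z(S)$ is Lipschitz in $z$, with derivative $u_zp_z$. Fubini's theorem then gives
\[
\gbar(\theta_\zeta)-\gbar(\theta)=\int(g_\zeta-g_0)\,p_\zeta\,\md S+\int_0^\zeta\!\!\int(g_0-g_z)\,u_z\,p_z\,\md S\,\md z+\int_0^\zeta H_j(\theta_z)\,\md z .
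\]
Let $I_\zeta$ be the interval between $0$ and $\zeta$. By the Cauchy--Schwarz inequality and \eqref{eq.moments},
\begin{equation}
\label{eq.pointwise}
\{\gbar(\theta_\zeta)-\gbar(\theta)\}^2\le12\,G(\theta,\theta_\zeta)+3\delta\int_{I_\zeta}\{230\,G(\theta,\theta_z)+H_j(\theta_z)^2\}\,\md z .
\end{equation}

By assumption and \eqref{eq.standard}, $\log\pi(\theta)-\|\theta\|^2$ is concave. So, for $z\in I_\zeta$, we have $\pi(\theta_z)\ge e^{-z(\zeta-z)}\{\pi(\theta)\wedge\pi(\theta_\zeta)\}$, and in particular
\[
\pi(\theta)\wedge\pi(\theta_\zeta)\le2\{\pi(\theta)\wedge\pi(\theta_z)\}.
\]
Multiply \eqref{eq.pointwise} by $\frac12\{\pi(\theta)\wedge\pi(\theta_\zeta)\}$. Apply the last inequality inside the $z$-integral, and then enlarge $I_\zeta$ to $[-\delta,\delta]$. Integrate over $\theta$ and average over $j$ and $\zeta$. In the term involving $H_j$, change variable from $\theta$ to $\theta_z$. By \eqref{eq.move}, \eqref{eq.bessel} and \eqref{eq.Qlower},
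\[
\cE_P(\gbar)\le(12+2760\delta^2)\,\cE_{Q_0}(g)+84\delta^2\frac Vd\le70\,\cE_{Q_0}(g)+\frac{2V}d\le140\,\cE_Q(g).
\]
If $f$ depends only on $\theta$ then $\Cov(f,g)=\Cov(f,\gbar)$, which gives the bound on $T_Q(f)$. The bound on the gap follows from $\Var(g)\le\cE_P(\gbar)/\Gap(P)+V$ and $V\le4d\,\cE_Q(g)$.

\underline{Cost}. Since $r_i(t)\le t^2/2$, the expected number of marks is at most $(c_0+\frac12)\mu d+4d$. A move costs $\cO(d+|S|)$ operations. A refresh uses at most $4(1+\mu)d$ evaluations on average. It handles $\cO\{(1+\mu)d\}$ old marks and new indices on average, each at a cost of $\cO(d\log^2n)$. It occurs with probability $1/(2d)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm.rw}}
\label{app.rw}

The density $\pi$ may now be tiny between $\theta$ and $\theta'$, so we cannot integrate along the segment. Instead, we compare $g$ with a corrected version of $\gbar$.

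\underline{Square-root densities}. Let $\psi_\theta=\sqrt{p(\cdot|\theta)}$, a unit vector in $L^2(\md S)$. For a given $\theta$, let $\Phi_v=\sqrt{m_{\theta+v}}-\sqrt{m_\theta}\in L^2(\md\omega)$. Lemma \ref{lem.marks}(b) gives
\begin{equation}
\label{eq.lip}
\|\Phi_v-\Phi_{v'}\|^2\le\frac52\sum_i\{x_i^\top(v-v')\}^2=\frac52\|v-v'\|^2 .
\end{equation}
Summing the Poisson series shows that $\langle\psi_{\theta+v},\psi_{\theta+v'}\rangle=\exp(-\|\Phi_v-\Phi_{v'}\|^2/2)$. Hence the vectors
\[
\epsilon_\theta(v)=\frac{\psi_{\theta+v}}{\langle\psi_\theta,\psi_{\theta+v}\rangle}-\psi_\theta
\qquad\text{satisfy}\qquad
\langle\epsilon_\theta(v),\epsilon_\theta(v')\rangle=e^{\langle\Phi_v,\Phi_{v'}\rangle}-1 .
\]
These are also the inner products of the sequences $(\Phi_v^{\otimes k}/\sqrt{k!})_{k\ge1}$. The derivative of such a sequence with respect to $\Phi$ has squared norm at most $\sum_{k\ge1}k^2\|\Phi\|^{2k-2}/k!=(1+\|\Phi\|^2)e^{\|\Phi\|^2}$. By \eqref{eq.lip}, $\epsilon_\theta$ is therefore locally Lipschitz, and its squared local Lipschitz constant at $v$ is at most
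\begin{equation}
\label{eq.local}
\tfrac52\big(1+\tfrac52\|v\|^2\big)e^{5\|v\|^2/2}.
\end{equation}

\underline{The correction}. Let $q=\Normal(0,\sigma^2I)$ and $q_*=\Normal(0,\sigma_*^2I)$ be the increment laws of $P$ and $Q_0$. Since $5\sigma^2\le1/2$,
\[
e^{5\|v\|^2/2}q(\md v)=Z\,q_*(\md v),\qquad Z=(1-5\sigma^2)^{-d/2}\le e^{5\lambda^2},\qquad \sigma_*^2\le2\sigma^2 .
\]
Put $\phi_\theta=\{g(\theta,\cdot)-\gbar(\theta)\}\psi_\theta$. Then $\langle\phi_\theta,\psi_\theta\rangle=0$ and $\|\phi_\theta\|^2=\Var(g|\theta)$. Define
\[
a(\theta,v)=\langle\phi_\theta,\epsilon_\theta(v)\rangle,\qquad b(\theta)=\int a(\theta,v)\,q(\md v),\qquad \ghat=\gbar+b .
\]
Since $\int\|\epsilon_\theta\|^2\,\md q\le Z-1\le5\lambda^2e^{5\lambda^2}$, we have
\begin{equation}
\label{eq.b}
\E_\pi b^2\le5\lambda^2e^{5\lambda^2}V .
\end{equation}
The Gaussian Poincar\'e inequality in $v$, together with \eqref{eq.local}, gives
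\begin{equation}
\label{eq.a}
\int\{a(\theta,v)-b(\theta)\}^2\,q(\md v)\le\tfrac52\,\sigma^2Z(1+5\lambda^2)\,\Var(g|\theta).
\end{equation}

\underline{Comparison}. For $\theta'=\theta+v$, let
\[
W(\theta,\theta')=\frac1{\langle\psi_\theta,\psi_{\theta'}\rangle}\int\{g(\theta,S)-g(\theta',S)\}\,\psi_\theta\psi_{\theta'}\,\md S .
\]
By the definitions, $W=\gbar(\theta)+a(\theta,v)-\gbar(\theta')-a(\theta',-v)$. That is,
\begin{equation}
\label{eq.identity}
\ghat(\theta)-\ghat(\theta')=W(\theta,\theta')-\{a(\theta,v)-b(\theta)\}+\{a(\theta',-v)-b(\theta')\}.
\end{equation}
Write $\psi_\theta\psi_{\theta'}$ as the product of the smaller and the larger factor. The square of the larger factor has integral at most $2$, so the Cauchy--Schwarz inequality gives $W^2\le2e^{5\|v\|^2/2}G(\theta,\theta')$.

Square \eqref{eq.identity} and integrate against $\frac12\{\pi(\theta)\wedge\pi(\theta')\}\,\md\theta\,q(\md v)$. For the first term, use \eqref{eq.move} with $q_*$. For the other two, use \eqref{eq.a} and the symmetry of $q$. This gives
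\[
\cE_P(\ghat)\le6Z\,\cE_{Q_0}(g)+\tfrac{15}2Z(1+5\lambda^2)\sigma^2V .
\]
Now $\cE_Q(g)=(1-\sigma^2)\cE_{Q_0}(g)+\sigma^2V$, with $\sigma^2=\lambda^2/d\le1/10$. Together with \eqref{eq.b}, this yields
\[
\cE_P(\ghat)\le\tfrac12C_\lambda\,\cE_Q(g),\qquad \E_\pi b^2\le\tfrac12C_\lambda d\,\cE_Q(g),\qquad V\le(d/\lambda^2)\,\cE_Q(g).
\]
The two bounds in the theorem follow from
\begin{align*}
\Cov(f,g)^2&=\Cov(f,\ghat-b)^2\le2\Var(f)\{T_P(f)\,\cE_P(\ghat)+\E_\pi b^2\},\\
\Var(g)&\le2\,\cE_P(\ghat)/\Gap(P)+2\,\E_\pi b^2+V .
\end{align*}

\underline{Cost}. A move costs $\cO(d^2+d|S|)$ operations, and $\E|S|\le(c_0+\frac12)\mu d$. On average, a refresh inspects $4\mu d^2$ covariate vectors and uses $4\mu d$ evaluations. It occurs with probability $\lambda^2/d$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem.gap}}
\label{app.gap}

We use two known results for a density $e^{-U}$ on $\R^d$ with $\alpha_1I\preceq\nabla^2U\preceq\alpha_2I$, where $\alpha_1>0$.
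\begin{enumerate}
\item[(i)] The Metropolis kernel with $\Normal(0,\sigma^2I)$ increments has a gap of at least $c\,\alpha_1\sigma^2\exp(-2\alpha_2d\sigma^2)$ \citep[Theorem 1]{alpw}.
\item[(ii)] The random-scan Gibbs sampler has a gap of at least $c\,\alpha_1/(\alpha_2d)$ \citep{alz}.
\end{enumerate}

First suppose that $\alpha_1=1$ and $\alpha_2=5$. By (i), the random-walk kernel with $\sigma^2=1/(10d)$ has a gap of at least $c/d$. For the component-wise kernel, let $\rho$ be a one-dimensional conditional density, and set
\[
\mathcal{D}(\zeta)=\int\{f(y+\zeta)-f(y)\}^2\{\rho(y)\wedge\rho(y+\zeta)\}\,\md y .
\]
As $\rho$ is unimodal, splitting a step into $k$ equal parts gives $\mathcal{D}(\zeta)\le k^2\mathcal{D}(\zeta/k)$. Take $k=\lceil7|\zeta|\rceil$ and let $\varphi$ be the standard normal density. Then
\[
\int\mathcal{D}(\zeta)\varphi(\zeta)\,\md\zeta\le\sum_{k\ge1}k^3\varphi\Big(\frac{k-1}7\Big)\int_{-1/7}^{1/7}\mathcal{D}(\zeta)\,\md\zeta .
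\]
By (i) with $d=\sigma=1$, the uniform proposal therefore has a gap of at least $c$ on every conditional. By (ii), the component-wise kernel has a gap of at least $c/d$.

For the general case, note that $\|\nabla^2\log\pi\|\le2\beta$. After multiplying $\theta$ by $\sqrt\beta$, this bound is $2$, the Poincar\'e constant is at most $\kappa'=\beta\kappa\ge1$, and $\sigma^2=1/(10d)$. Introduce $\xi|\theta\sim\Normal(\theta,I/3)$, as in the proximal sampler \citep{ccsw}. Each density $\pi(\cdot|\xi)$ then falls under the case already treated.

For a bounded function $F(\xi)$, differentiating the Gaussian density gives $\|\nabla\E(F|\theta)\|^2\le3\Var(F|\theta)$. Hence
\[
\Var\{\E(F|\theta)\}\le3\kappa'\big[\Var(F)-\Var\{\E(F|\theta)\}\big].
\]
So this conditional expectation has squared norm at most $3\kappa'/(1+3\kappa')$ on mean-zero functions. Its adjoint has the same norm, which gives $\Var_\pi(f)\le(1+3\kappa')\,\E\,\Var(f|\xi)$.

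Finally, $\E\{\pi(\theta|\xi)\wedge\pi(\theta'|\xi)\}\le\pi(\theta)\wedge\pi(\theta')$, where the expectation is over the marginal law of $\xi$. So $\cE_P(f)$ is at least the average of the Metropolis Dirichlet forms for the densities $\pi(\cdot|\xi)$. That average is at least $(c/d)\,\E\,\Var(f|\xi)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop.logistic}}
\label{app.logistic}

Similar local curvature estimates appear in \citet{chak}. By a linear change of variables we may take $\Sigma=I$. Let $U$ be the negative log-likelihood, which is convex, and let
\[
a=\frac18\min_{|\eta|\le4(R+2)}\frac{e^\eta}{(1+e^\eta)^2}.
\]
For large enough $C_R$, the following three events hold together with the stated probability, by standard concentration inequalities \citep{vershynin}.
\begin{enumerate}
\item The matrix $A=\frac14\sum_iz_iz_i^\top$ has all its eigenvalues in $[n/8,n/2]$.
\item For all $\|v\|=1$ and $\|\vartheta\|\le R+2$, at least $n/2$ of the $z_i$ satisfy both $|z_i^\top v|\ge1/2$ and $|z_i^\top\vartheta|\le4(R+2)$. These sets have probability at least $0.6$ and form a class of VC dimension $\cO(d)$.
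\item $\|\nabla U(\vartheta_*)\|\le an/4$. This gradient is a sum of independent, centred, sub-Gaussian vectors.
\end{enumerate}
By the second event, $\nabla^2U\succeq anI$ on $\{\|\vartheta\|\le R+2\}$. By the third, $U>U(\vartheta_*)$ on the unit sphere around $\vartheta_*$. So the posterior is proper and $\|\widehat{\vartheta}-\vartheta_*\|\le1$. In the coordinates \eqref{eq.standard}, the first event then gives $\nabla^2U\succeq2aI$ on the ball of radius $\sqrt{n/8}$. Once $C_R\ge8/a$, this ball contains $\mathcal{B}=\{\|\theta\|^2\le d/a\}$.

By convexity, $\theta^\top\nabla U(\theta)$ is non-negative everywhere and at least $2d$ outside $\mathcal{B}$. Integration by parts gives $\E_\pi\,\theta^\top\nabla U=d$, so $\pi(\mathcal{B})\ge1/2$. The restriction of $\pi$ to $\mathcal{B}$ has Poincar\'e constant at most $1/(2a)$, by the Brascamp--Lieb inequality. Two log-concave probability measures within total variation distance $1/2$ have Poincar\'e constants that agree up to an absolute factor \citep[Section 5]{milman}. So $\pi$ has Poincar\'e constant at most $C/a$. Finally, $\|\theta\|$ has a median of at most $\sqrt{d/a}$ and variance at most $C/a$, so $\mu\le C/a$. \hfill$\square$

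\subsection{Proof of Theorem \ref{thm.minimax}}
\label{app.minimax}

\subsubsection{The upper bound}

Take $\lambda^2=1/(10\beta)$ and run the lazy kernel $(I+Q)/2$. By Theorem \ref{thm.rw} and Lemma \ref{lem.gap}, its gap $\gamma$ and its autocorrelation times satisfy
\[
1/\gamma\le C\beta(1+\kappa)d,\qquad T(f)\le T_*:=C\beta\kappa d .
\]
An iteration from $\theta$ uses at most $\|\theta\|^2/(\beta d)$ evaluations on average.

Start from $\theta_0\sim\Normal(0,I/(2\beta))$ and $S_0\sim p(\cdot|\theta_0)$. This uses $2d/\beta\le2\kappa d$ evaluations on average. As $0$ is the mode, $\pi(\theta)\ge\pi(0)e^{-\beta\|\theta\|^2}$. Moreover, $-\log\pi(0)$ is at most the entropy of $\pi$, which is at most that of $\Normal(0,\kappa I)$. Hence the initial density with respect to $\Pi$ is at most $\Gamma=(2e\beta\kappa)^{d/2}$. The density $\varrho_k$ after $k$ iterations therefore satisfies
\[
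\varrho_k\le\Gamma,\qquad \|\varrho_k-1\|_{L^2(\Pi)}\le\Gamma e^{-\gamma k}.
\]

We divide the run into three phases.
\begin{enumerate}
\item Run $\lceil\gamma^{-1}\log\Gamma\rceil$ iterations. The Poincar\'e inequality implies that $\pi(\|\theta\|\ge\sqrt{\kappa d}+y\sqrt\kappa)\le3e^{-y}$ for $y\ge0$ \citep[Section 4.4]{bgl}. With $\varrho_k\le\Gamma$, this gives $\E\|\theta_k\|^2\le C\kappa\log^2\Gamma$. The phase uses at most $C\kappa(1+\kappa)\log^3\Gamma$ evaluations.
\item Run $\lceil\gamma^{-1}\log(8N)\rceil$ more iterations. From now on $\|\varrho_k\|_{L^2(\Pi)}\le2$. The Poincar\'e inequality gives $\E_\pi\|\theta\|^4\le5\kappa^2d^2$, so $\E\|\theta_k\|^2\le5\kappa d$. The phase uses at most $C\kappa(1+\kappa)d\log(8N)$ evaluations, and ends within total variation distance $1/(8N)$ of $\Pi$.
\item Return the empirical measure of $\theta$ over the next $k_1=\lceil4NT_*\rceil$ iterations. This uses at most $C\kappa^2dN$ evaluations.
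\end{enumerate}
The lazy kernel has a non-negative spectrum. At stationarity, the mean squared error for $|f|\le1$ is therefore at most $2T_*/k_1\le1/(2N)$. The actual start adds at most $4/(8N)$, so the output is $N$-accurate. The condition on $N$ makes the cost of the initialisation and the first two phases at most $C\kappa^2dN$.

\subsubsection{The lower bound}

\underline{Construction}. Let $M=2\lfloor n/(2d)\rfloor$, so that $M\ge\kappa^2N/2$. For each $j=1,\dots,d$, form a group of $M$ observations with $x_i=e_j/\sqrt M$. Any remaining observations have $x_i=0$ and $r_i=0$. Let $\pi_0$ be the $\Normal(0,\kappa I)$ density, and within the groups let $r_i(t)=-a_it^2/2$ with $a_i\in\{-1,1\}$. If $\overline{a}_j$ is the mean sign in group $j$, the posterior has independent centred Gaussian coordinates with precisions $\kappa^{-1}+\overline{a}_j$.

For large enough $C_0$, we can choose an integer multiple $\Delta$ of $2/M$ with
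\[
\frac{50}{\kappa\sqrt N}\le\Delta\le\frac{100}{\kappa\sqrt N},\qquad \Delta\le\frac14,\qquad \kappa\Delta\le\frac14 .
\]
Independently for each group, set $\overline{a}_j$ to $0$ or $\Delta$ with equal probability, and arrange the signs uniformly at random subject to this. Every resulting problem belongs to $\mathcal{C}(n,d,\kappa,\beta)$.

\underline{Accuracy gives a test}. Let $f_j(\theta)=\cos(\theta_j/\sqrt\kappa)$, so that $\pi(f_j)=\exp[-1/\{2(1+\kappa\overline{a}_j)\}]$. The derivative of $\exp[-1/\{2(1+y)\}]$ is at least $0.19$ on $[0,1/4]$. So the two possible values of $\pi(f_j)$ differ by at least $9.5/\sqrt N$. By Markov's inequality, choosing the value closer to $\widehat{\pi}(f_j)$ identifies $\overline{a}_j$ with error probability at most $1/20$.

\underline{A test needs many observations}. Let $k=\lfloor1/(4\Delta^2)\rfloor$, and note that $k\le M/4$. Stop the procedure if it attempts to consult a $(k+1)$th distinct member of group $j$. Let $\Prob_0$ and $\Prob_\Delta$ be the laws of the stopped run under the two values of $\overline{a}_j$.

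Given the past, the next new sign in group $j$ is $+1$ with a probability in $[1/3,2/3]$ under $\Prob_0$. Under $\Prob_\Delta$, this probability is larger by at most $(\Delta M/2)/(3M/4)=2\Delta/3$. Each such consultation therefore adds at most $(2\Delta/3)^2/(2/9)=2\Delta^2$ to the Kullback--Leibler divergence of $\Prob_\Delta$ from $\Prob_0$. Other consultations add nothing. The total is at most $1/2$, so Pinsker's inequality bounds the total variation distance by $1/2$.

Consider the event that the run is not stopped and the test returns $0$. Its probability is at most $1/20$ under $\Prob_\Delta$, and at least $19/20-\Prob_0(\text{stopped})$ under $\Prob_0$. Thus $\Prob_0(\text{stopped})\ge2/5$. The expected number of members of group $j$ that the original procedure consults is then at least
\[
\frac12\cdot\frac25\,(k+1)\ge\frac1{20\Delta^2}\ge c\kappa^2N .
\]
Summing over $j$ gives at least $c\kappa^2dN$ consultations on average over the random problem, and hence for some problem in the class. \hfill$\square$

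\end{document}
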